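# When Is One Public Experiment Better Than Another for the Receiver in Every Simple Communication Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exactly when it amounts to running the other experiment and then a follow-up that, whenever three or more states remain possible, either reveals the state or leaves the belief unchanged. Games are finite, the receiver has no direct preferences over messages, and her best equilibrium is played. The experiments are arbitrary. In addition:

i. Cheap talk alone produces the same ranking, and every failure of the ranking occurs on an open set of games.

ii. On beliefs that allow three or more states, we find all functions that the receiver's equilibrium payoff can approximate in mean, when her actions may be duplicated and their payoffs slightly perturbed.

iii. For receiver payoffs in $[0,1]$, we determine the largest loss from exchanging two experiments, up to a factor that depends only on the number of states.

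***Keywords:*** Comparison of Experiments, Cheap Talk, Costly Signaling, Nikodym Sets

***JEL Classifications:*** C72; D82; D83

## 1 Introduction

> Drink deep, or taste not the Pierian spring.
>
> Alexander Pope, *An Essay on Criticism*

Blackwell's theorem [3] tells a decision maker when one experiment is better than another, whatever problem she faces. This paper finds the corresponding ranking for a receiver who will also hear from an informed sender. The outcome of the experiment is public, the sender then chooses a possibly costly message, and the receiver acts.

Our setting is that of Whitmeyer (2020) [19]. States, messages and actions are finite, and the receiver's best equilibrium is played. Games are *simple*: a message matters to the receiver only through what it reveals. Whitmeyer shows that with two states every experiment benefits her, and gives an example with three states in which one does not. That leaves open which information a receiver can safely acquire, how irregular her payoff can be, and how much she can lose.

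Theorem 3.1 answers the first question. One experiment is at least as good as another in every simple game if and only if it is equivalent to the other plus a follow-up of this form:

1. If at most two states remain possible, the follow-up is arbitrary.
2. If three or more remain possible, it reveals the state with some probability and otherwise says nothing.

With three or more states, then, the only experiments that never hurt are those that reveal everything or nothing. Among experiments that never rule out a state, no two inequivalent ones are ranked.

Theorem 4.1 answers the second question. At a belief that allows $k\ge3$ states, the threshold is the receiver's payoff from the best experiment with $k-1$ signals. Where her equilibrium payoff exceeds this threshold, it has a local supporting hyperplane. Between the threshold and the pooling payoff, *every* measurable function can be approximated in mean by the equilibrium payoff of a cheap talk game. The game's decision problem is the given one together with a side decision whose stakes for the receiver are arbitrarily small.

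Theorem 5.1 answers the third. On beliefs that allow three or more states, the worst loss is governed by a weighted total variation between the two distributions of posteriors. A slight improvement in information can therefore do great harm. Take three states and two Gaussian signals whose variances differ, however slightly. In some cheap talk game the receiver obtains almost her full-information payoff after the noisier signal, and gains almost nothing from the sender after the sharper one.

Why do three states make such a difference? An equilibrium at one prior survives throughout the relative interior of the convex hull of its posteriors. With two states this hull is an interval, so an informative equilibrium constrains the payoff at every nearby prior. With three or more, the hull can be very thin and still represent a great deal of information. We show how to build a game with prescribed hulls. We then arrange thin hulls to cover one set of priors while almost missing another.

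The games we construct may have many actions, and the sender's preferences depend on the state. Narrower classes of games can admit more comparisons, as the two-action results in [19] show.

Section 2 sets out the model, Sections 3 to 5 present the three theorems, and Section 6 concludes. The longer proofs are in the appendix.

### 1.1 Related Work

The closest paper is Whitmeyer (2020) [19], which restricts the game and asks that every experiment be beneficial. We leave the game unrestricted and compare any two experiments. Our Lemma 3.3 is his two-state result, and Lemma 3.2 extends the reweighting argument behind it. His companion paper [18] lets the receiver garble the sender's message.

Chen (2012) [6] shows that better public news can harm a receiver by making the sender say less. Jain and Roy (2026) [13] design optimal public information about the conflict of interest in a uniform-quadratic model. Arieli, Gradwohl, and Smorodinsky (2023) [1] study the robustness of cheap talk to private information of the receiver. Green and Stokey (2007) [12] study improvements in the sender's information. These papers do not characterize the ranking of public experiments across all games.

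Information structures have been compared in other strategic settings by Gossner (2000) [11], Pęski (2008) [16], and Lehrer, Rosenberg, and Shmaya (2010) [15]. Our measure of loss is modeled on the deficiency of Le Cam (1964) [14] and the value-based distance of Gensbittel, Pęski, and Renault (2022) [10].

Brooks, Frankel, and Kamenica (2024) [4] ask when one signal is more valuable than another regardless of the decision maker's other, exogenous, signals. Their answer is *reveal-or-refine*, and we have named our condition after theirs. Here the other source is strategic, and refinement is no longer safe.

Two of our tools have a history. The description of cheap talk equilibria as splittings of the prior that hold the sender's payoff vector fixed is standard; see Aumann and Hart (2003) [2]. Lemma 4.3 is a finite form of the Nikodym set phenomenon, developed by Davies (1952) [8] and Falconer (1986) [9], and for arbitrary planar measures by Csörnyei (2001) [7]; see also [5]. We prove the version we need by the "venetian blind" method of that literature.

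## 2 The Model

The set of states is $\Theta=\{1,\dots,n\}$, where $n\ge2$. The set of beliefs is $\Delta$, and $e_\theta$ is the belief that is certain of $\theta$. For $T\subseteq\Theta$, the *face* $\Delta_T$ consists of the beliefs whose support is exactly $T$. A face $\Delta_{ij}$ with two states is an *edge*. Let $X$ be the union of the faces with three or more states.

**Stage 1 (Learning).** The players share a full-support prior $\mu_0$ and observe the outcome of an experiment. We identify an experiment with its distribution of posteriors, which may be any Borel probability measure $P$ on $\Delta$ with mean $\mu_0$.

**Stage 2 (Communication).** The realized posterior $\mu$ becomes the common prior. The sender learns $\theta$ and picks a message from a finite set $M$. The receiver sees the message and picks an action from a finite set $A$. Both may randomize.

**Definition 2.1.** A game is *simple* if its payoffs have the form $u_S(m,a,\theta)$ and $u_R(a,\theta)$. A simple game is *cheap talk* if $u_S$ does not depend on $m$.

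We use perfect Bayesian equilibrium, with off-path beliefs unrestricted on the support of $\mu$. Let $V(\mu)$ be the receiver's highest equilibrium payoff. It exists by compactness, and it is semialgebraic and hence Borel. Her payoff from the experiment $P$ is $\int V\,dP$.

A *decision problem* is a finite set $U\subset\mathbb R^n$ of payoff vectors. The decision problem of a game is $\{u_R(a,\cdot):a\in A\}$. Its *pooling* and *full-information* payoffs are
$$v(\mu)=\max_{u\in U}u\cdot\mu,\qquad \bar v(\mu)=\sum_\theta\mu(\theta)v(e_\theta).$$
In every simple game, $v\le V\le\bar v$.

A *splitting* of $\mu$ is a representation $\mu=\sum_l\alpha_lx_l$ as a finite convex combination of beliefs. Its *value* is $\sum_l\alpha_lv(x_l)$. Any splitting can be *pruned*, without lowering its value, to one with positive weights and linearly independent beliefs. To do so, hold the beliefs fixed and take an extreme maximizer among the feasible weights.

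**Definition 2.2.** A game *$\varepsilon$-approximates* $U$ if its decision problem is within Hausdorff distance $\varepsilon$ of $U$ in the supremum norm.

The pooling payoff of such a game is within $\varepsilon$ of that of $U$, although the game may have more actions.

**Definition 2.3.** A game has a property *robustly* if the property holds in every simple game with the same messages and actions and sufficiently close payoffs.

The nearby games include those with small message costs.

## 3 When One Experiment Is Always Better

Call $P$ a *reveal-or-repeat extension* of $Q$ if $P=\int\kappa_\mu\,dQ(\mu)$ for a Markov kernel $\kappa$ such that each $\kappa_\mu$ has mean $\mu$ and, for some $\pi:X\to[0,1]$,
$$\kappa_\mu=(1-\pi(\mu))\,\delta_\mu+\pi(\mu)\sum_\theta\mu(\theta)\,\delta_{e_\theta}\qquad\text{for all }\mu\in X. \tag{1}$$
For $i<j$ and $t\in[0,1]$, put
$$D^t_{ij}(\mu)=\min\{(1-t)\mu(i),\ t\mu(j)\}.$$

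**Theorem 3.1.** *For any experiments $P$ and $Q$, the following are equivalent.*

1. *$\int V\,dP\ge\int V\,dQ$ in every simple game.*
2. *$\int V\,dP\ge\int V\,dQ$ in every cheap talk game with $n$ messages.*
3. *$P$ is a reveal-or-repeat extension of $Q$.*
4. *$P(Z)\le Q(Z)$ for every Borel set $Z\subseteq X$, and for all $i<j$ and $t\in[0,1]$,*
$$\int_{\Delta_{ij}}D^t_{ij}\,dP\le\int_{\Delta_{ij}}D^t_{ij}\,dQ. \tag{2}$$

*If these conditions fail, then $\int V\,dP<\int V\,dQ$ holds robustly in some cheap talk game with $n$ messages.*

In this section we prove $4\Rightarrow3\Rightarrow1$. The implication $1\Rightarrow2$ is immediate. The last sentence of the theorem, which gives $2\Rightarrow4$, is proved in Section 5.

The first step is to carry an equilibrium from one prior to another.

**Lemma 3.2.** *In a simple game, every $\mu$ has a splitting of value $V(\mu)$ with positive weights and linearly independent beliefs $x_1,\dots,x_k$, such that*
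$$V\Big(\sum_l\beta_lx_l\Big)\ge\sum_l\beta_lv(x_l)$$
*for all positive weights $\beta_l$ that sum to one.*

*Proof.* Take a receiver-optimal equilibrium at $\mu$, with posterior $p_m$ after each on-path message $m$. Let $\mu'=\sum_m\beta_mp_m$ be any convex combination with the same support as $\mu$. At $\mu'$, let type $\theta$ send $m$ with probability $\beta_mp_m(\theta)/\mu'(\theta)$, and keep the receiver's strategy and beliefs.

Bayes' rule holds, and each type uses only messages that he used before. This is therefore an equilibrium, and it pays the receiver $\sum_m\beta_mv(p_m)$. Now prune the equilibrium splitting of $\mu$. The result has value at least $V(\mu)$ and is again an equilibrium, so its value is $V(\mu)$. Every positive combination of its beliefs has the same support as $\mu$, which gives the inequality. ∎

**Lemma 3.3** (Whitmeyer [19]). *In a simple game, $V$ is convex on the closure of each edge.*

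*Proof.* It suffices to find a supporting line at each point $\mu$ of the edge. Apply Lemma 3.2. If $k=1$, then $V(\mu)=v(\mu)$, and any line that supports $v$ at $\mu$ supports $V$. If $k=2$, let $\ell$ be the line that agrees with $v$ at $x_1$ and $x_2$. Then $V\ge\ell$ strictly between these points, with equality at $\mu$. Elsewhere $V\ge v\ge\ell$, because $v$ is convex. ∎

*Proof of $3\Rightarrow1$.* It is enough that $\int V\,d\kappa_\mu\ge V(\mu)$ for all $\mu$. On $X$, the left side equals $(1-\pi(\mu))V(\mu)+\pi(\mu)\bar v(\mu)$. Off $X$, apply Lemma 3.3 and Jensen's inequality. ∎

*Proof of $4\Rightarrow3$.* On $X$, define $\kappa$ by (1) with $\pi=1-dP/dQ$. At a vertex, let $\kappa_\mu=\delta_\mu$.

On the edge $\Delta_{ij}$, use the coordinate $x=\mu(i)$. Divide (2) by $t$ and let $t\downarrow0$; then divide it by $1-t$ and let $t\uparrow1$. This shows that the integrals of $1-x$ and of $x$ over the edge are no larger under $P$ than under $Q$. Add atoms at $e_j$ and $e_i$ to the restriction of $P$ until both pairs of integrals agree. Call the result $P_{ij}$, and let $Q_{ij}$ be the restriction of $Q$.

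These two measures have the same mass and first moment. The function $D^t_{ij}=(1-t)x-(x-t)^+$ vanishes at the endpoints, so (2) gives
$$\int(x-t)^+\,dP_{ij}\ge\int(x-t)^+\,dQ_{ij}\qquad\text{for all }t\in[0,1].$$
Thus $P_{ij}$ dominates $Q_{ij}$ in the convex order. By the Blackwell–Strassen theorem [3, 17], this is equivalent to the existence of a mean-preserving kernel that carries $Q_{ij}$ to $P_{ij}$. Use that kernel on the edge.

The measure $\int\kappa_\mu\,dQ$ now agrees with $P$ away from the vertices. Both have mean $\mu_0$, so they agree at the vertices too. ∎

The full theorem has the following consequences.

**Corollary 3.4.** *Let $n\ge3$.*

1. *An experiment is at least as good as no information in every simple game if and only if it reveals the state with a state-independent probability and otherwise reveals nothing.*
2. *If $P(X)=1$ and $P$ is at least as good as $Q$ in every simple game, then $P=Q$.*

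*Proof.* For the first part, use condition 3 with $Q=\delta_{\mu_0}$. For the second, condition 4 gives $P\le Q$, and both measures have mass one. ∎

## 4 What the Receiver's Payoff Can Be

This section determines the shapes that $V$ can take on $X$. Fix a decision problem $U$. For $\mu\in X$, define the *coarse payoff* $\hat v(\mu)$ as the highest value of a splitting of $\mu$ into at most $|\operatorname{supp}\mu|-1$ beliefs. It is semialgebraic, and $v\le\hat v\le\bar v$.

A *cell* is the convex hull $K$ of $|T|$ linearly independent beliefs whose supports are contained in a set $T$, where $|T|\ge2$. These beliefs are its *corners*. Write $K^\circ\subseteq\Delta_T$ for its relative interior. Let $\ell_K$ be the affine function on $K$ that agrees with $v$ at the corners.

**Theorem 4.1.** *Let $\lambda$ be a finite Borel measure on $\Delta$. Let $f$ be a bounded Borel function that coincides, on the closure of each edge, either with $v$ or with $\bar v$. The following are equivalent.*

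1. *For every $\varepsilon>0$, some simple game $\varepsilon$-approximates $U$ and has $\int|V-f|\,d\lambda<\varepsilon$.*
2. *For every $\varepsilon>0$, some cheap talk game with $n$ messages does so robustly.*
3. *For $\lambda$-almost every $\mu\in X$, either*

   i. *$v(\mu)\le f(\mu)\le\hat v(\mu)$; or*

   ii. *there is a cell $K$ with $\mu\in K^\circ$ such that $f(\mu)=\ell_K(\mu)$ and $f\ge\ell_K$ holds $\lambda$-almost everywhere on $K^\circ$.*

The condition on the edges is immaterial when $\lambda$ is concentrated on $X$. Part (ii) is what remains of convexity. Part (i) imposes no regularity beyond measurability.

The proof uses three lemmas. Call a finite family of cells *admissible* if each cell is contained in a single face, no two share a corner, and no edge contains more than one. For such a family, put
$$W(\mu)=\max\big(\{v(\mu)\}\cup\{\ell_K(\mu):\mu\in K\}\big),$$
$$W^\circ(\mu)=\max\big(\{v(\mu)\}\cup\{\ell_K(\mu):\mu\in K^\circ\}\big).$$

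The first lemma turns any admissible family into a game.

**Lemma 4.2.** *Given an admissible family, there are cheap talk games $G_r$ with $n$ messages and numbers $\delta_r>0$, defined for small $r>0$, with the following property. Let $G_r'$ be any simple games with the same messages and actions as $G_r$ and payoffs within $\delta_r$ of it. Then $G_r'$ $3r$-approximates $U$, and its receiver payoff $V_r'$ satisfies*
$$W^\circ(\mu)\le\liminf_{r\to0}V'_r(\mu)\le\limsup_{r\to0}V'_r(\mu)\le W(\mu)\qquad\text{for all }\mu\in\Delta.$$

*Proof.* The details are in Appendix A.1. The idea is to have the receiver announce, for negligible stakes, a forecast $b$ from a fine grid in $\Delta$. Suppose that type $\theta$ loses $b(\theta)$. Every type then wants to hide, and in the limit nothing is communicated.

Now change the losses at forecasts next to the corners of a cell $K$, so that all of them carry nearly the same loss vector $z_K$. This makes the sender willing to split the prior among those corners. Mixing by the receiver also produces the loss vectors on the segments from each corner to $z_K$, and crossings of these segments could support unwanted equilibria. With three or more states, segments that belong to different cells can be kept apart. ∎

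The second lemma is geometric. A *slab* is the closed region between two distinct parallel hyperplanes.

**Lemma 4.3.** *Let $N$ and $N'$ be disjoint compact subsets of $\mathbb R^d$, where $d\ge2$. Let $\lambda$ be a finite Borel measure, $\nu$ a unit vector, and $\varepsilon>0$. There are finitely many slabs, with unit normals within $\varepsilon$ of $\nu$, whose interiors cover $N$ and whose union meets $N'$ in a set of $\lambda$-measure less than $\varepsilon$.*

*Proof.* See Appendix A.2. ∎

The third lemma selects the cells.

**Lemma 4.4.** *If $f$ satisfies the hypotheses and condition 3 of Theorem 4.1, then for every $\varepsilon>0$ some admissible family has*
$$\int\big(|W-f|+|W^\circ-f|\big)\,d\lambda<\varepsilon.$$

*Proof.* See Appendix A.3. A payoff no higher than $\hat v(\mu)$ can be obtained from posteriors that lie in a hyperplane through $\mu$. We enlarge their convex hull to a thin cell. By placing these cells inside the slabs of Lemma 4.3, we keep them away from most of the priors at which a different payoff is required. ∎

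*Proof of Theorem 4.1.* The implication $2\Rightarrow1$ is immediate.

For $3\Rightarrow2$, take the family from Lemma 4.4 and the games from Lemma 4.2. Pointwise,
$$\limsup_{r\to0}|V'_r-f|\le|W-f|+|W^\circ-f|.$$
The functions are uniformly bounded, so Fatou's lemma gives $\limsup_{r\to0}\int|V'_r-f|\,d\lambda<\varepsilon$. This holds for every choice of the games $G'_r$. Hence, for small $r$, the bound holds in every game within $\delta_r$ of $G_r$.

For $1\Rightarrow3$, choose games whose pooling payoffs $v_k$ converge uniformly to $v$ and whose equilibrium payoffs $V_k$ converge to $f$ on a set $Z$ of full measure. Then $f\ge v$ on $Z$. Suppose that $\mu\in Z\cap X$ has support $T$ and that $f(\mu)>\hat v(\mu)$.

Apply Lemma 3.2 at $\mu$ in each game. Along a subsequence, the splittings converge to a splitting of $\mu$ with at most $|T|$ beliefs and value $f(\mu)$. Since $f(\mu)>\hat v(\mu)$, it cannot be pruned to fewer than $|T|$ beliefs. Its beliefs are therefore the corners of a cell $K$ with $\mu\in K^\circ$ and $\ell_K(\mu)=f(\mu)$.

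Any $\mu'\in K^\circ$ is, far enough along the subsequence, a positive combination of the beliefs in the $k$th splitting. The weights converge to its barycentric coordinates in $K$. Lemma 3.2 then gives $f(\mu')\ge\ell_K(\mu')$ for every $\mu'\in K^\circ\cap Z$. ∎

## 5 When One Experiment Is Not Always Better

This section measures what the receiver can lose when $P$ replaces $Q$, and completes the proof of Theorem 3.1. Let $L(P,Q)$ be the supremum of $\int V\,dQ-\int V\,dP$ over simple games with receiver payoffs in $[0,1]$. Write $(P-Q)^+$ for the positive part of the signed measure $P-Q$, and put
$$a_{ij}=\int_X\min\{\mu(i),\mu(j)\}\,d(P-Q)^+,\qquad b_{ij}=\max_{t\in[0,1]}\int_{\Delta_{ij}}D^t_{ij}\,d(P-Q).$$
These numbers are nonnegative. They all vanish exactly when condition 4 of Theorem 3.1 holds.

**Theorem 5.1.** *For any experiments $P$ and $Q$,*
$$\max_{i<j}\max\{a_{ij},b_{ij}\}\ \le\ L(P,Q)\ \le\ \sum_{i<j}(a_{ij}+2b_{ij}).$$
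*The same bounds hold if the supremum is taken only over cheap talk games with $n$ messages.*

*Proof.* For the upper bound, let $H=\bar v-V$. Since $\bar v$ is affine and $P$ and $Q$ have the same mean, the loss equals $\int H\,d(P-Q)$. The receiver can always take an action that is optimal in the most likely state, so
$$0\le H(\mu)\le1-\max_\theta\mu(\theta)\le\sum_{i<j}\min\{\mu(i),\mu(j)\}.$$
The vertices therefore contribute nothing, and $X$ contributes at most $\sum_{i<j}a_{ij}$.

On an edge with coordinate $x=\mu(i)$, the function $H$ is concave by Lemma 3.3 and lies between $0$ and $\min\{x,1-x\}$. The measure $\omega=-H''$ thus has mass at most $2$. Moreover $H=\int D^t_{ij}\,d\omega(t)$, because both sides vanish at the endpoints and have the same distributional second derivative. The edge contributes at most $2b_{ij}$.

For the lower bound, take $U=\{-\alpha e_i,-\beta e_j\}$ with $\alpha,\beta\in[0,1]$. Then
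$$v(\mu)=-\min\{\alpha\mu(i),\beta\mu(j)\},\qquad\bar v=0.$$
Learning whether the state is $i$ requires only two posteriors and removes all loss, so $\hat v=0$ on $X$.

Let $Z$ be either a Borel subset of $X$ or the edge $\Delta_{ij}$. The function $f=v\mathbf 1_Z$ satisfies the hypotheses and condition 3 of Theorem 4.1. Apply that theorem with $\lambda=P+Q$. For every $\varepsilon>0$ we obtain a cheap talk game with $n$ messages in which, robustly,
$$\int V\,dQ-\int V\,dP>\int_Z\min\{\alpha\mu(i),\beta\mu(j)\}\,d(P-Q)-\varepsilon. \tag{3}$$
Its receiver payoffs lie in an interval of length $1+2\varepsilon$, so normalizing them to $[0,1]$ has no effect in the limit.

To obtain $a_{ij}$, take $\alpha=\beta=1$ and let $Z$ be the positive set in a Hahn decomposition of $P-Q$ on $X$. To obtain $b_{ij}$, take $(\alpha,\beta)=(1-t,t)$ and $Z=\Delta_{ij}$. ∎

*Completion of the proof of Theorem 3.1.* If condition 4 fails, some $a_{ij}$ or $b_{ij}$ is positive. For small $\varepsilon$, inequality (3) then provides the required game. ∎

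For many decision problems the worst loss can be found exactly.

**Corollary 5.2.** *Let $n\ge3$, let some action in $U$ be optimal in two different states, and let $P$ and $Q$ be concentrated on full-support beliefs.*

1. *As $\varepsilon\to0$, the supremum of $\int V\,dQ-\int V\,dP$ over simple games that $\varepsilon$-approximate $U$ converges to $\int(\bar v-v)\,d(P-Q)^+$.*
2. *If $P$ and $Q$ are mutually singular, then for every $\varepsilon>0$ some cheap talk game $\varepsilon$-approximates $U$ and robustly satisfies*
$$\int V\,dQ>\bar v(\mu_0)-\varepsilon,\qquad\int V\,dP<\int v\,dP+\varepsilon.$$

*Proof.* In a game that $\varepsilon$-approximates $U$, we have $v-\varepsilon\le V\le\bar v+\varepsilon$. The loss $\int(\bar v-V)\,d(P-Q)$ is therefore at most $\int(\bar v-v)\,d(P-Q)^++2\varepsilon$.

Pooling the two states that share an optimal action and revealing the others shows that $\hat v=\bar v$ on $\Delta_\Theta$. Let $Z\subseteq\Delta_\Theta$ be the positive set in a Hahn decomposition of $P-Q$. Apply Theorem 4.1 with $\lambda=P+Q$, taking $f=v$ on $Z$ and $f=\bar v$ elsewhere. This gives the first part. It also gives the second, since then $P(Z)=1$ and $Q(Z)=0$. ∎

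For an example, let $n=3$ and let the signal be $\theta$ plus normal noise of variance $\sigma^2$. Every posterior satisfies
$$\frac{\mu(1)\mu(3)}{\mu(2)^2}=\frac{\mu_0(1)\mu_0(3)}{\mu_0(2)^2}\,e^{-1/\sigma^2}.$$
Different variances thus give mutually singular distributions of posteriors. The claim in the introduction follows from the second part of the corollary.

Whitmeyer [19] closes by asking about the value of information for the sender. Our construction shows that for him there is no nontrivial ranking across all games, even with two states.

**Corollary 5.3.** *If $P\ne Q$, there is a cheap talk game in which the sender's ex ante payoff is strictly higher under $Q$ than under $P$, whichever equilibria are played.*

*Proof.* See Appendix A.4. ∎

## 6 Conclusion

A receiver who wants a guarantee across all simple games may investigate freely once two possibilities remain. Before that point, her inquiry must either settle the state or leave her belief untouched. Any other inquiry hurts her on an open set of games.

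Several questions remain. We do not know how few actions suffice to produce the ranking in Theorem 3.1. Nor do we know the ranking when the sender's motives are transparent or when a mediator is available. Our construction uses state-dependent losses and unmediated indifference to keep different cells from interacting, so those cases appear to need other methods.

## A Proofs

### A.1 Lemma 4.2 Proof

Distances between beliefs are Euclidean. The sender's *loss* is the negative of his payoff. A *corner* is a corner of a cell in the given family.

**Step 1: The limiting losses.** The cells are compact, so they do not exhaust any face with two or more states. Choose a continuous function $h:\Delta\to(0,\infty)$ with two properties. First, $h=1$ on every cell. Second, each face $\Delta_T$ that contains a cell has a point $o_T$, outside the cells, with
$$h(o_T)\,o_T(\theta)\ge3\qquad\text{for all }\theta\in T.$$

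For each cell $K$, choose $y_K\in K^\circ$ and put $z_K=2y_K$. We require that the segments $[x,z_K]$ and $[x',z_{K'}]$ be disjoint whenever $x$ and $x'$ are corners of distinct cells $K$ and $K'$.

This is automatic for cells in different faces, because points on the two segments have different supports. Suppose the cells lie in the same face. Comparing coordinate sums, a common point would satisfy
$$(1-t)x+tz_K=(1-t)x'+tz_{K'}$$
for a single $t$, and $t>0$ because $x\ne x'$. Then $y_K-y_{K'}$ would be a multiple of $x-x'$. So it suffices to choose the points $y_K$ one at a time, each avoiding finitely many lines. This is possible because cells that share a face have dimension at least two.

Define $C(p)=[p,z_K]$ if $p$ is a corner of $K$, and $C(p)=\{h(p)p\}$ otherwise. Every vector in $C(p)$ is nonnegative and has the same support as $p$.

**Claim A.1.** *If $p\ne p'$ and $C(p)$ meets $C(p')$, then $p$ and $p'$ are corners of the same cell.*

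*Proof.* The map $p\mapsto h(p)p$ is injective, so at least one of the two beliefs is a corner. Say $p$ is a corner of $K$. If $p'$ is not a corner, then $h(p')p'\in[p,z_K]$. Normalizing gives $p'\in K$, so $h(p')=1$. The only point of $[p,z_K]$ with coordinate sum one is $p$, a contradiction. Thus $p'$ is a corner, and it belongs to $K$ by the disjointness above. ∎

**Step 2: The game $G_r$.** For each corner $x$ of a cell $K\subset\Delta_T$, introduce the *special forecasts*
$$b_{x\theta}=x+r(e_\theta-\bar e_T),\qquad\theta\in T,$$
where $\bar e_T$ is uniform on $T$. For small $r$ they lie in $\Delta_T$. All are at the same distance from $x$, which is less than $r$.

To obtain the *ordinary forecasts*, take a finite $r$-net of $\Delta$ and delete the points at distance at most $r$ from a corner. Let $B_r$ be the set of all forecasts. Every belief is within $3r$ of $B_r$. For small $r$, the forecasts nearest to a corner $x$ are exactly the $b_{x\theta}$.

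The receiver's actions are the pairs $(u,b)\in U\times B_r$, with payoff
$$u(\theta)+\gamma_u-r|b-e_\theta|^2.$$
The constants $\gamma_u\in[0,r]$ are chosen so that at each corner $x$ a unique $u_x\in U$ maximizes $u\cdot x+\gamma_u$. At belief $p$, the last term has expectation $-r(|b-p|^2+1-|p|^2)$. The receiver therefore picks a forecast nearest to $p$.

The sender's loss vector depends only on the forecast. It is $c(b)=h(b)b$ for an ordinary forecast. For a special forecast it is $c(b_{x\theta})=z_K+r\,d_{x\theta}$, where $d_{x\theta}$ vanishes outside $T$ and
$$d_{x\theta}(\theta')=\frac{\mathbf 1\{\theta'=\theta\}-1/|T|}{x(\theta')},\qquad\theta'\in T.$$
The vectors $d_{x\theta}$ are orthogonal to $x$. Up to scale, their only linear relation is $\sum_{\theta\in T}d_{x\theta}=0$.

We take $\delta_r\le r^3$. Then every $G'_r$ $3r$-approximates $U$. Moreover,
$$\text{every best response to a belief }p\text{ in }G'_r\text{ uses a forecast within }4r\text{ of }p. \tag{A1}$$
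Indeed, replacing a more distant forecast by a nearest one gains at least $7r^3-2\delta_r>0$.

**Step 3: The upper bound.** Fix $\mu$. Take any sequence $r\to0$ and any equilibria of $G'_r$ at $\mu$. Pass to a subsequence along which, for each of the $n$ messages, the probability, the posterior and the sender's expected loss vector converge. Call the limits $\alpha_m$, $p_m$ and $c_m$. By (A1), $c_m\in C(p_m)$.

Consider only messages with $\alpha_m>0$. We have $\sum_m\alpha_mp_m=\mu$, and the receiver's payoff converges to $\sum_m\alpha_mv(p_m)$.

If $p_m(\theta)>0$, then type $\theta$ sends $m$ with positive probability far enough along the sequence. His incentive constraint gives
$$0<c_m(\theta)\le c_{m'}(\theta)$$
for every other such message $m'$. Hence $p_{m'}(\theta)>0$, and the reverse inequality holds too. All the $p_m$ thus have the same support, and all the $c_m$ are equal.

By Claim A.1, either every $p_m$ equals $\mu$, or all are corners of one cell $K$. The limiting payoff is $v(\mu)$ in the first case. In the second, $\mu\in K$ and the limiting payoff is $\ell_K(\mu)$. Neither exceeds $W(\mu)$.

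**Step 4: The lower bound.** Fix a cell $K\subset\Delta_T$ and assign a different message $m_x$ to each of its corners. We solve two square linear systems, first in $G_r$ and then in $G'_r$.

The first system concerns the receiver. For a corner $x$, its unknown is $p\in\mathbb R^T$. It requires that the coordinates of $p$ sum to one and that the $|T|$ actions $(u_x,b_{x\theta})$ have the same expected payoff at $p$. In $G_r$, the second requirement says that all coordinates of $p-x$ are equal. The unique solution is $p=x$, where every other action is strictly worse.

The second system concerns the sender. Its unknowns are $z\in\mathbb R^T$ and a vector $\rho_x\in\mathbb R^T$ for each corner of $K$. It requires, on the coordinates in $T$, that
$$\sum_{\theta\in T}\rho_x(\theta)\,c(b_{x\theta})=z,\qquad\sum_{\theta\in T}\rho_x(\theta)=1\qquad\text{for every corner }x\text{ of }K. \tag{A2}$$
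One solution has $z=z_K$ and every $\rho_x$ uniform. In the homogeneous system, $z=r\sum_\theta\rho_x(\theta)d_{x\theta}$ is orthogonal to every corner $x$ of $K$. These corners span $\mathbb R^T$, so $z=0$. Each $\rho_x$ is then constant with sum zero, and so vanishes. Thus (A2) is nonsingular.

In $G'_r$, use the perturbed receiver payoffs in the first system. In (A2), replace $c(b_{x\theta})$ by the perturbed loss vector from message $m_x$ and action $(u_x,b_{x\theta})$. Solutions of nonsingular systems vary continuously with the coefficients. We may therefore reduce $\delta_r$ so that, for every cell and every $G'_r$:

- the first system has a solution $x^r\in\Delta_T$ within $r$ of $x$, at which all the actions $(u_x,b_{x\theta})$ are optimal;
- the second has a solution with every $\rho_x$ positive and $|z-z_K|\le r$.

Now let $\mu\in K^\circ$. For small $r$ we can write $\mu=\sum_x\alpha^r_xx^r$ with positive weights, which converge to the barycentric coordinates of $\mu$ in $K$. Let type $\theta$ send $m_x$ with probability $\alpha^r_xx^r(\theta)/\mu(\theta)$. After $m_x$, the receiver believes $x^r$ and mixes over the actions $(u_x,b_{x\theta})$ according to $\rho_x$. After any other message, she believes $o_T$ and plays a best response.

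Every on-path message gives type $\theta\in T$ the same loss $z(\theta)\le2+r$. By (A1), his loss from an off-path message converges to $h(o_T)o_T(\theta)\ge3$. For small $r$ we thus have an equilibrium, and the receiver's payoff in it converges to $\ell_K(\mu)$. Since also $V'_r\ge v-3r$, the lower bound follows. ∎

### A.2 Lemma 4.3 Proof

Use orthonormal coordinates $(s,t)\in\mathbb R^{d-1}\times\mathbb R$, with $\nu$ in the $t$ direction. Cover $N$ by finitely many axis-parallel cubes whose threefold concentric enlargements miss $N'$. It suffices to treat each cube separately, with a smaller $\varepsilon$. After translating and rescaling, we may assume that
$$N=[-1,1]^d,\qquad N'\subseteq[-R,R]^d\setminus[-3,3]^d$$
for some $R>3$. Put $I=[-1,1]^{d-1}$ and fix $\eta\in(0,1)$.

**Step 1: A chain of affine functions.** List the $k=2(d-1)$ functions $2\pm s_i$ as $\varphi_1,\dots,\varphi_k$. On $I$ they take values in $[1,3]$, so the sequence
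$$2,\quad2\varphi_1,\quad2\cdot3\varphi_2,\quad\dots,\quad2\cdot3^{k-1}\varphi_k,\quad2\cdot3^k$$
is nondecreasing on $I$. Join consecutive terms linearly to obtain a continuous path of affine functions, still nondecreasing on $I$.

If $\|s\|_\infty\ge2$, some $\varphi_i(s)$ is nonpositive, so some function on the path vanishes at $s$. Sampling the path finely gives affine functions $g_0,\dots,g_J$ such that:

- $g_0=2$ and $g_J$ is constant;
- $g_0\le g_1\le\dots\le g_J$ on $I$;
- whenever $2\le\|s\|_\infty\le R$, some $j<J$ has $|g_j(s)|<\eta$.

Let $\Gamma$ bound all the $|g_j|$ on $[-R,R]^{d-1}$.

**Step 2: The slabs.** Let $q$ be a large integer. Divide $[-1,1]$ into $q$ equal intervals and call their midpoints *digits*. For each string of digits $\tau=(\tau_0,\dots,\tau_{J-1})$, define
$$\Sigma_\tau=\Big\{(s,t):\ \Big|t-\sum_{j<J}\tau_jq^{-j}g_j(s)\Big|\le2q^{-J}g_J\Big\}.$$
This is a slab because $g_J$ is constant. Because $g_0$ is constant, its normal tends to $\nu$ as $q\to\infty$, uniformly in $\tau$.

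The interiors of these slabs cover $I\times[-2,2]$. To see this, fix $(s,t)$ in that set and put $t_0=t$. Given $|t_j|\le q^{-j}g_j(s)$, choose a digit $\tau_j$ so that $t_{j+1}=t_j-\tau_jq^{-j}g_j(s)$ satisfies
$$|t_{j+1}|\le q^{-j-1}g_j(s)\le q^{-j-1}g_{j+1}(s).$$
After $J$ steps, $|t_J|\le q^{-J}g_J$, so the point is interior to $\Sigma_\tau$.

**Step 3: Their sections.** Fix $s\in[-R,R]^{d-1}$ and $j<J$. If $(s,t)\in\Sigma_\tau$, then
$$\Big|t-\sum_{i<j}\tau_iq^{-i}g_i(s)\Big|\le q^{-j}\Big(|g_j(s)|+\frac{2\Gamma}{q-1}\Big). \tag{A3}$$
There are $q^j$ choices of the first $j$ digits. The section of $\bigcup_\tau\Sigma_\tau$ over $s$ therefore has length at most $2|g_j(s)|+4\Gamma/(q-1)$.

For large $q$, this length is less than $3\eta$ whenever $2\le\|s\|_\infty\le R$. Also, (A3) with $j=0$ shows that for large $q$ every section over $[-R,R]^{d-1}$ lies in $(-5/2,5/2)$.

**Step 4: A random shift.** Translate all the slabs in the $t$ direction by a common amount, drawn uniformly from $[-1/2,1/2]$. Their interiors still cover $N$.

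A point of $N'$ with $|t|>3$ is never covered. Any other point of $N'$ has $\|s\|_\infty>3$, and so is covered with probability less than $3\eta$. By Fubini's theorem, for some shift the covered part of $N'$ has measure at most $3\eta\,\lambda(N')$. Take $\eta$ small. ∎

### A.3 Lemma 4.4 Proof

Cells contained in one face affect $W$ and $W^\circ$ only on that face, and both functions lie between $v$ and $\bar v$. It therefore suffices to find, for each $\varepsilon>0$ and each face, an admissible family in that face such that
$$f-2\varepsilon\le W^\circ\le W\le f+2\varepsilon \tag{A4}$$
holds on the face outside a set of measure at most $3\varepsilon$.

No cell is needed at a vertex or on an edge where $f=v$. On an edge where $f=\bar v$, take one cell whose corners are sufficiently close to the endpoints.

Now fix a face $\Delta_T$ of dimension $d=|T|-1\ge2$, and work in its affine hull. Choose a countable collection $\mathcal C$ of cells in $\Delta_T$, no two sharing a corner, that is dense among all cells in $\Delta_T$. To construct it, go through a countable base for the open sets of tuples of corners and pick one tuple from each, avoiding the finitely many corners already used. All our cells will come from $\mathcal C$, which ensures admissibility.

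Condition 3 implies $f\ge v$ almost everywhere. Up to a null set, the face is thus the union of
$$F_{\rm high}=\{f>\hat v\}\qquad\text{and}\qquad F_{\rm low}=\{v\le f\le\hat v\}.$$

**Step 1: Cells for $F_{\rm high}$.** Call $K\in\mathcal C$ *safe* if $\ell_K\le f$ almost everywhere on $K$. For almost every $\mu\in F_{\rm high}$, condition 3(ii) supplies a cell $K_0$. By convexity, $v\le\ell_{K_0}$ on $K_0$. Hence any $K\in\mathcal C$ contained in $K_0^\circ$ has $\ell_K\le\ell_{K_0}$ on $K$, and is safe. If its corners are close enough to those of $K_0$, then also
$$\mu\in K^\circ\qquad\text{and}\qquad\ell_K(\mu)>f(\mu)-\varepsilon.$$
Since $\mathcal C$ is countable, finitely many safe cells achieve this at all $\mu\in F_{\rm high}$ outside a set of measure $\varepsilon$. Put these cells in the family.

**Step 2: Splittings within a hyperplane.** Fix $\mu\in F_{\rm low}$.

**Claim A.2.** *There is a splitting of $\mu$ into exactly $d$ affinely independent beliefs $x_1,\dots,x_d\in\Delta_T$, with positive weights, whose value differs from $f(\mu)$ by less than $\varepsilon$.*

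*Proof.* Prune a splitting that attains $\hat v(\mu)$. It has at most $d$ beliefs. Replace each belief $x$ by $\mu+s(x-\mu)$. As $s$ goes from $0$ to $1$, the value moves continuously from $v(\mu)$ to $\hat v(\mu)$. For some $s\in(0,1)$ it differs from $f(\mu)$ by less than $\varepsilon$. The beliefs are then affinely independent and lie in $\Delta_T$.

If there are fewer than $d$ of them, replace one belief $x$ by $x+w$ and $x-w$, each with half its weight. Here $w$ is a small vector parallel to the face but not to the affine hull of the beliefs. This preserves affine independence and changes the value arbitrarily little. Repeat until there are $d$ beliefs. ∎

Let $\nu$ be a unit normal to the hyperplane spanned by the $x_l$. Choose an affine function $\ell$ that agrees with $v$ at these points. Then $|\ell(\mu)-f(\mu)|<\varepsilon$, and the open set
$$\Omega=\{p\in\Delta_T:|v(p)-\ell(p)|<\varepsilon\}$$
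contains every $x_l$. Any cell $K$ with corners in $\Omega$ has $|\ell_K-\ell|<\varepsilon$ throughout $K$.

**Claim A.3.** *There is $\xi>0$ with the following property. Suppose that $|\mu'-\mu|<\xi$ and that $\mu'$ is interior to a slab $\Sigma$ whose unit normal $\nu'$ is within $\xi$ of $\nu$. Then some $K\in\mathcal C$ has its corners in $\Omega$ and satisfies $\mu'\in K^\circ$ and $K\subseteq\Sigma$.*

*Proof.* A rigid motion close to the identity takes $\mu$ to $\mu'$ and the direction $\nu$ to $\nu'$. For small $\xi$, it takes each $x_l$ to a point $x'_l\in\Omega$. These points lie on the hyperplane through $\mu'$ parallel to $\Sigma$, so they are interior to $\Sigma$.

Replace $x'_1$ by the two points $x'_1\pm s\nu'$, with $s>0$ small. The resulting $d+1$ points lie in $\Omega$ and in the interior of $\Sigma$, and they span a simplex with $\mu'$ in its interior. These conditions are open, so a member of $\mathcal C$ satisfies them. ∎

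**Step 3: Cells for $F_{\rm low}$.** Step 2 attaches data $(\ell,\nu,\xi)$ to each $\mu\in F_{\rm low}$. The open sets
$$\{(\mu',y):|\mu'-\mu|<\xi,\ |y-\ell(\mu')|<\varepsilon\}$$
cover the graph of $f$ over $F_{\rm low}$. Take a countable subcover. This partitions $F_{\rm low}$ into countably many Borel sets, over each of which the graph lies in one member of the cover.

By inner regularity, there are disjoint compact sets $N_0,N_1,\dots,N_k$ that together contain all but $\varepsilon$ of the measure of the face, with the following properties. The set $N_0$ lies in $F_{\rm high}$. Each other $N_j$ comes with data $(\mu_j,\ell_j,\nu_j,\xi_j)$ such that
$$|\mu'-\mu_j|<\xi_j\quad\text{and}\quad|f(\mu')-\ell_j(\mu')|<\varepsilon\qquad\text{for all }\mu'\in N_j.$$

For each $j\ge1$, apply Lemma 4.3 to $N=N_j$ and $N'=\bigcup_{i\ne j}N_i$, with direction $\nu_j$ and tolerance $\min\{\xi_j,\varepsilon/k\}$. By Claim A.3 and compactness, $N_j$ is covered by the interiors of finitely many cells of $\mathcal C$. Each of them lies in one of the slabs and satisfies $|\ell_K-\ell_j|<\varepsilon$. Call these the *$j$-cells* and add them to the family. Every $j$-cell $K$ satisfies
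$$|\ell_K-f|<2\varepsilon\qquad\text{on }K\cap N_j. \tag{A5}$$

**Step 4: Verification.** Discard three sets, each of measure at most $\varepsilon$:

- the exceptional set from Step 1;
- the complement of $\bigcup_iN_i$ in the face;
- the points of any $N_i$ that lie in a $j$-cell with $j\ne i$.

Discard also the null set on which some chosen safe cell has $\ell_K>f$.

A remaining point of $N_0$ lies only in safe cells, so $W\le f$ there. Step 1 gives $W^\circ>f-\varepsilon$.

A remaining point of $N_j$, for $j\ge1$, lies only in safe cells and $j$-cells, and it is interior to at least one $j$-cell. Since $v\le f$ there, (A5) gives both bounds in (A4). ∎

### A.4 Corollary 5.3 Proof

Since $P\ne Q$, there is a continuous function $g$ with $\int g\,dQ>\int g\,dP$. Subtracting a constant, we may assume $g<0$. Take the games $G_r$ of Appendix A.1 with no cells and with $h(p)=-g(p)/|p|^2$.

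Fix $\mu$. By Step 3 of that proof, along any convergent sequence of equilibria, every message with positive limiting probability has limiting posterior $\mu$ and limiting loss vector $h(\mu)\mu$. The sender's highest and lowest equilibrium payoffs at $\mu$ therefore both converge to $-h(\mu)|\mu|^2=g(\mu)$.

These payoffs are Borel and uniformly bounded. By dominated convergence, for small $r$ his lowest ex ante payoff under $Q$ exceeds his highest under $P$. ∎
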